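\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ham}{d_{\rm Ham}}

\title{Differentially Private Fano from a Single Pair of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Sun, and Zhang gave versions of the Le Cam, Fano, and Assouad lower bounds for central differential privacy. We give a short, self-contained proof of their private Fano's inequality. The triangle inequality bounds the risk over $M$ hypotheses from below by the cost of a single binary test, in which one kind of error has weight $M-1$. Group privacy, applied along one coupling, then gives the result. We obtain the inequality with its stated leading constant, and with $5\eps D$ in the exponent in place of $10\eps D$. The same binary bound with weight one yields their other two theorems.
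\end{abstract}

\section{Introduction}

A minimax lower bound usually starts from a family of distributions whose parameters are far apart and whose samples look alike. The methods of Le Cam, Fano, and Assouad turn such a family into a bound on the risk when it is, respectively, a pair, a packing, or a hypercube~\cite{Yu97}.

For a differentially private estimator, two distributions also look alike if a sample from one can be turned into a sample from the other by editing a few records on average. Acharya, Sun, and Zhang~\cite{ASZ21} built private versions of all three methods on this principle. Their Le Cam bound adapts an earlier result~\cite{ASZ18}, and their Assouad bound reduces to it. Their Fano bound has so far required a separate argument, which tracks the errors among all pairs of hypotheses. We show that it too follows from a two-point inequality, and we prove all three theorems from the definitions.

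\medskip
\noindent\textit{Differential privacy}~\cite{DMNS06}. A dataset is an element of $\cX^n$, and $\ham(x,y)$ counts the positions where $x$ and $y$ disagree. For $\eps,\delta\ge0$, a randomized map $\hat\theta:\cX^n\to\Theta$ is \emph{$(\eps,\delta)$-DP} if
\begin{equation}\label{eq:dp}
\Pr(\hat\theta(y)\in S)\le e^\eps\Pr(\hat\theta(x)\in S)+\delta
\end{equation}
for every event $S$ whenever $\ham(x,y)\le1$. We say $\eps$-DP when $\delta=0$.

\medskip
\noindent\textbf{Setting.} We use the framework of~\cite{ASZ21}. The model $\cP$ is an arbitrary set of distributions on $\cX^n$, not necessarily products. Each $p\in\cP$ has a parameter $\theta(p)\in\Theta$, and the loss $\ell$ is a pseudo-metric on $\Theta$. All sets and functions are taken to be measurable, and logarithms are natural. We write $d_{TV}$ for total variation distance and $D_{KL}(p,q)=\EE_{p}\log(dp/dq)$ for KL divergence.

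\medskip
\noindent\textit{Parameter estimation.} The \emph{risk} of $\hat\theta$ is
\[
r(\hat\theta):=\sup_{p\in\cP}\ \EE_{X\sim p}\,\ell(\hat\theta(X),\theta(p)).
\]
Its infimum over $(\eps,\delta)$-DP estimators is $R(\cP,\ell,\eps,\delta)$, written $R(\cP,\ell,\eps)$ when $\delta=0$.

\medskip
\noindent\textit{Hypothesis testing.} A test $\hat\theta:\cX^n\to\{1,2\}$ between two classes $\cP_1,\cP_2\subset\cP$ has error
\[
P_e(\hat\theta,\cP_1,\cP_2):=\max_{i\in\{1,2\}}\ \sup_{p\in\cP_i}\ \Pr\nolimits_{X\sim p}(\hat\theta(X)\ne i).
\]

\noindent\textbf{Organization.} Sections~\ref{sec:lecam}--\ref{sec:assouad} state the three theorems. Section~\ref{sec:app} gives the consequence for sample complexity, and Section~\ref{sec:related} compares our argument with earlier ones. All proofs are in Section~\ref{sec:proofs}. The new one is in Section~\ref{sec:fano-proof}.

\section{Results}

Theorems~\ref{thm:lecam}--\ref{thm:assouad} have the hypotheses of the theorems with the same numbers in~\cite{ASZ21}. Their conclusions are at least as strong for all values of the parameters.

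\medskip
\noindent\textit{An observation.} Suppose that a private test accepts a dataset $x$ with probability $g(x)$. Charge it $1$ for rejecting $y$ and $w$ for accepting $x$. Group privacy bounds the total charge from below, and this is our only use of privacy.

\begin{lemma}\label{lem:obs}
Let $\hat\theta$ be $(\eps,\delta)$-DP, let $f:\Theta\to[0,1]$, and put $g(x)=\EE f(\hat\theta(x))$. If $w\ge0$ and $d=\ham(x,y)$, then
\[
1-g(y)+w\,g(x)\ \ge\ \min\{1,we^{-\eps d}\}-w\delta d.
\]
\end{lemma}

We will average this inequality over a \emph{coupling} of two distributions $p$ and $q$, that is, a random pair $(X,Y)$ with $X\sim p$ and $Y\sim q$. The Le Cam and Assouad bounds use $w=1$. The Fano bound uses $w=M-1$.

\subsection{DP Le Cam's method}\label{sec:lecam}

Write $\mathrm{co}(\cP_i)$ for the set of mixtures of members of $\cP_i$.

\begin{restatable}[DP Le Cam's method]{theorem}{dplecam}\label{thm:lecam}
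Suppose that $p_1\in\mathrm{co}(\cP_1)$ and $p_2\in\mathrm{co}(\cP_2)$ have a coupling with $\EE\,\ham(X,Y)\le D$. Then every $(\eps,\delta)$-DP test $\hat\theta$ has
\[
P_e(\hat\theta,\cP_1,\cP_2)\ge\frac12\max\left\{1-d_{TV}(p_1,p_2),\ e^{-\eps D}-\delta D\right\}.
\]
\end{restatable}

In~\cite{ASZ21}, both here and in Theorem~\ref{thm:assouad}, the privacy term is the smaller quantity $0.9e^{-10\eps D}-10\delta D$.

\subsection{DP Fano's inequality}\label{sec:fano}

The next theorem is our main subject.

\begin{restatable}[$\eps$-DP Fano's inequality]{theorem}{dpfano}\label{thm:fano}
Let $M\ge2$, $\alpha>0$, and $p_1,\dots,p_M\in\cP$. Suppose that whenever $i\neq j$,
\begin{enumerate}[(a),noitemsep]
\item $\ell(\theta(p_i),\theta(p_j))\ge\alpha$,
\item $D_{KL}(p_i,p_j)\le\beta$,
\item $p_i$ and $p_j$ have a coupling with $\EE\,\ham(X,Y)\le D$.
\end{enumerate}
Then
\[
R(\cP,\ell,\eps)\ge\max\left\{\frac\alpha2\left(1-\frac{\beta+\log2}{\log M}\right),\ 0.4\,\alpha\min\left\{1,\frac{M}{e^{5\eps D}}\right\}\right\}.
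\]
\end{restatable}

The statement in~\cite{ASZ21} has $e^{10\eps D}$ in the last denominator. The first term is the classical bound, and uses neither (c) nor privacy. The second term does not use (b).

\medskip
\noindent\textbf{Remark.} If the last term of Lemma~\ref{lem:obs} is kept, the same proof applies to $(\eps,\delta)$-DP estimators. The second term of the bound then decreases by $\frac\alpha2(M-1)\delta D$.

\subsection{DP Assouad's method}\label{sec:assouad}

Let $\{p_u:u\in\{\pm1\}^k\}\subseteq\cP$ and $\tau\ge0$ satisfy
\begin{equation}\label{eq:cube}
\ell(\theta(p_u),\theta(p_v))\ge2\tau\,\ham(u,v)\qquad\text{for all }u,v.
\end{equation}
Let $p_{+i}$ and $p_{-i}$ be the uniform mixtures of the $p_u$ with $u_i=+1$ and with $u_i=-1$, respectively.

\begin{restatable}[DP Assouad's method]{theorem}{dpassouad}\label{thm:assouad}
With each infimum taken over $(\eps,\delta)$-DP maps $\phi:\cX^n\to\{\pm1\}$,
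\[
R(\cP,\ell,\eps,\delta)\ge\frac\tau2\sum_{i=1}^k\inf_\phi\Big(\Pr\nolimits_{X\sim p_{+i}}(\phi(X)\ne1)+\Pr\nolimits_{X\sim p_{-i}}(\phi(X)\ne-1)\Big).
\]
If, for every $i$, the mixtures $p_{+i}$ and $p_{-i}$ have a coupling with $\EE\,\ham(X,Y)\le D$, then
\[
R(\cP,\ell,\eps,\delta)\ge\frac{k\tau}2\left(e^{-\eps D}-\delta D\right).
\]
\end{restatable}

\subsection{Applications}\label{sec:app}

Let $\cQ$ be a class of distributions on $\cX$. Let $S(\cQ,\ell,\tau,\eps)$ be the least number of i.i.d.\ samples for which the $\eps$-DP minimax risk of estimating $q\in\cQ$ is at most $\tau>0$.

\begin{corollary}[$\eps$-DP distribution estimation]\label{cor:est}
Suppose that $\cQ$ contains $M\ge2$ distributions with pairwise loss at least $3\tau$, pairwise KL divergence at most $\beta$, and pairwise total variation distance at most $\gamma$. Then, for $\eps>0$,
\[
S(\cQ,\ell,\tau,\eps)\ge\max\left\{\frac{\log(M/8)}{3\beta},\ \frac{\log M}{5\gamma\eps}\right\}.
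\]
\end{corollary}

This is an explicit form of the corollary that~\cite{ASZ21} applies to $k$-ary distributions, product distributions, and Gaussian mixtures. We refer to that paper for the constructions.

\subsection{Related and prior work}\label{sec:related}

\subsubsection{Lower bounds in differential privacy}

\noindent\textit{Binary testing and coupling.} Coupling bounds for private tests appear in~\cite{ASZ18,KV18}. For $\delta=0$, the short proof by group privacy and Jensen's inequality is given by Lalanne, Garivier, and Gribonval~\cite[Section 1.2]{LGG23}; see also~\cite[Lemma S.8]{Kim26}. Theorem~1 of~\cite{LGG23} treats $\delta>0$. Our proof of Theorem~\ref{thm:lecam} is this known argument, and Theorem~\ref{thm:assouad} follows by the usual reduction, as in~\cite{Yu97,ASZ21}. We claim no novelty for these two proofs. Our contribution is to bring Theorem~\ref{thm:fano} within reach of a two-point argument.

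\medskip
\noindent\textit{Packing and the original proof.} Theorem~\ref{thm:fano} descends from the packing argument~\cite{HT10,BKN10}, of which Barber and Duchi~\cite[Theorem 3]{BD14} gave a version for samples from mixtures. The proof in~\cite{ASZ21} has four stages. It rounds the estimator to an $M$-way test. It truncates the coupling of every ordered pair at distance $10D$ by Markov's inequality. It applies group privacy on each truncated event. Finally, it adds the resulting $M(M-1)$ inequalities and solves for the total error, which occurs on both sides. The classical term is quoted separately. The same scheme is used in~\cite{LSYKR20,Zha21,CCW25}.

Our proof uses one pair and one coupling. It has no rounding, no truncation, and no system of inequalities to solve, and it does not quote Fano's inequality.

It also settles the leading constant. The argument of~\cite{ASZ21} bounds the average testing error from below by
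\[
\frac{0.9(M-1)}{M-1+e^{10\eps D}},
\]
and its last step, in the arXiv version, bounds this quantity from below by $0.8\min\{1,Me^{-10\eps D}\}$. That step fails at $e^{10\eps D}=M$, where the quantity is less than $0.45$. The slip affects only constants, but a better bound on the testing error cannot remove it. Indeed, a uniform guess is $0$-DP and errs with probability $1-1/M<0.8$ when $M\le4$. We reach the stated constant by working with the loss itself.

\medskip
\noindent\textit{Bounds of the classical Fano form.} Using a joint coupling of all the hypotheses, \cite[Theorem~3]{LGG23} bounds the testing error from below by $1-(1+\eps\bar D)/\log M$, where $\bar D$ is an averaged Hamming cost. This suffices for sample complexity rates and can give better constants for large $M$. It is vacuous once $\eps\bar D\ge\log M-1$, so it does not give Theorem~\ref{thm:fano}, whose second term is positive for all $M$ and $D$.

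\subsubsection{From many hypotheses to two}

Without privacy, reducing multiple testing to a binary problem is a well-established idea. It underlies the meta-converse of channel coding~\cite{PPV10} and its statistical counterpart~\cite{VJ18}. Gerchinovitz, M\'enard, and Stoltz~\cite{GMS20} give such a reduction for $[0,1]$-valued statistics. Other variants and short proofs of Fano's inequality are in~\cite{Bir05,Bar18}, and our derivation of the classical term uses the familiar Donsker--Varadhan inequality. The step that we have not seen elsewhere is inequality~\eqref{eq:geometry} below, together with its consequence~\eqref{eq:pair}.

\section{Proof of Theorems}\label{sec:proofs}

We begin with the lemma that all three theorems share.

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Suppose first that $d=1$. Take $S=\{f>s\}$ in~\eqref{eq:dp} and integrate over $s\in[0,1]$. This gives $g(y)\le e^\eps g(x)+\delta$, and hence $g(x)\ge e^{-\eps}g(y)-\delta$. For general $d$, changing one record at a time gives $g(x)\ge e^{-\eps d}g(y)-\delta d$. Therefore
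\[
1-g(y)+w\,g(x)+w\delta d\ \ge\ (1-g(y))\cdot1+g(y)\cdot we^{-\eps d}\ \ge\ \min\{1,we^{-\eps d}\}.\qedhere
\]
\end{proof}

\subsection{Proof of DP Le Cam's method (Theorem~\ref{thm:lecam})}

\dplecam*

\begin{proof}
Let $g(x)=\Pr(\hat\theta(x)=2)$. The error under a mixture is an average of errors, so $2P_e\ge\EE[1-g(Y)+g(X)]$. This is at least $1-d_{TV}(p_1,p_2)$ because $0\le g\le1$. With $d=\ham(X,Y)$, Lemma~\ref{lem:obs} for $w=1$ and Jensen's inequality also give
\begin{equation}\label{eq:binary}
\EE[1-g(Y)+g(X)]\ge\EE[e^{-\eps d}-\delta d]\ge e^{-\eps D}-\delta D,
\end{equation}
which is the second bound.
\end{proof}

\subsection{Proof of private Fano's inequality (Theorem~\ref{thm:fano})}\label{sec:fano-proof}

\dpfano*

The usual reduction charges $\alpha/2$ for every wrong answer. However, an estimate that lies within $\alpha/2$ of a wrong parameter is \emph{more} than $\alpha/2$ from the right one. Keeping this excess for each of the $M-1$ wrong parameters produces the weight $M-1$.

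\begin{proof}
\textbf{Reduction to one pair.} Write $\theta_j=\theta(p_j)$ and $f_j(t)=\max\{0,\,1-\frac2\alpha\ell(t,\theta_j)\}$. For every $t\in\Theta$ and every $i$,
\begin{equation}\label{eq:geometry}
\frac2\alpha\,\ell(t,\theta_i)\ \ge\ 1-f_i(t)+\sum_{j\ne i}f_j(t).
\end{equation}
Indeed, by (a) and the triangle inequality, at most one of $f_1(t),\dots,f_M(t)$ is positive. If $f_j(t)>0$ for some $j\ne i$, then~\eqref{eq:geometry} reads $\ell(t,\theta_i)+\ell(t,\theta_j)\ge\alpha$, which holds for the same reason. Otherwise the sum vanishes, and~\eqref{eq:geometry} follows from the definition of $f_i$.

Fix an $\eps$-DP estimator $\hat\theta$ with risk $r$, and let $a_{ij}=\EE_{X\sim p_i}f_j(\hat\theta(X))$. Choose $i$ to minimize $a_{ii}$, and then choose $j\ne i$ to minimize $a_{ij}$. Put $w=M-1$ and $g(x)=\EE f_j(\hat\theta(x))$, and let $X\sim p_i$ and $Y\sim p_j$. Taking expectations in~\eqref{eq:geometry} at $t=\hat\theta(X)$ gives
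\begin{equation}\label{eq:pair}
\frac{2r}\alpha\ \ge\ 1-a_{ii}+\sum_{m\ne i}a_{im}\ \ge\ 1-a_{jj}+w\,a_{ij}\ =\ \EE[1-g(Y)+w\,g(X)].
\end{equation}

\noindent\textbf{The privacy term.} Couple $X$ and $Y$ as in (c), and put $U=\eps\,\ham(X,Y)$. By~\eqref{eq:pair} and Lemma~\ref{lem:obs},
\[
\frac{2r}\alpha\ \ge\ \EE\min\{1,we^{-U}\}.
\]
We bound this minimum from below by a linear function of $U$. Let
\[
\lambda=\max\{1,5\eps D\},\qquad c=\min\{1,we^{1-\lambda}\}=\min\{1,we^{1-5\eps D}\},
\]
where the last equality uses $w\ge1$. If $U\le\lambda$, the inequality $e^{s-1}\ge s$ gives
\[
we^{-U}\ \ge\ c\,e^{\lambda-U-1}\ \ge\ c\,(\lambda-U)\ \ge\ c\,(1-U/\lambda).
\]
The last expression is at most $1$, and it is negative if $U>\lambda$. Thus $\min\{1,we^{-U}\}\ge c\,(1-U/\lambda)$ always holds. Since $\EE U\le\lambda/5$ and $e(M-1)\ge M$,
\[
r\ \ge\ 0.4\,\alpha c\ \ge\ 0.4\,\alpha\min\{1,Me^{-5\eps D}\}.
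\]

\noindent\textbf{The classical term.} This is the non-private Fano bound, and it also follows from~\eqref{eq:pair}. Assume $\beta<\infty$, identify $p_i$ and $p_j$ with their densities, and put $z=w\,a_{ij}$. By (b), Jensen's inequality, and the convexity bound $M^g\le1+wg$,
\[
a_{jj}\log M-\beta\ \le\ \EE\log\left(M^{g(Y)}\frac{p_i(Y)}{p_j(Y)}\right)\ \le\ \log\EE M^{g(X)}\ \le\ \log(1+z).
\]
Since $1+z\le2^{1+z}\le2M^z$, we obtain $a_{jj}-z\le(\beta+\log2)/\log M$. Substituting this into~\eqref{eq:pair} gives the first term.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:est}}

\begin{proof}
Consider the $n$-fold products of the $M$ distributions. Their pairwise KL divergences are at most $n\beta$. Independent maximal couplings of the coordinates give condition (c) with $D=n\gamma$. Apply Theorem~\ref{thm:fano} with $\alpha=3\tau$. If the minimax risk is at most $\tau$, the first term forces $n\beta+\log2\ge\frac13\log M$, and the second forces $Me^{-5\eps n\gamma}<1$.
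\end{proof}

\subsection{Proof of private Assouad's method (Theorem~\ref{thm:assouad})}

\dpassouad*

\begin{proof}
Let $\hat\theta$ be $(\eps,\delta)$-DP. Draw $V$ uniformly from $\{\pm1\}^k$, and then draw $X\sim p_V$. Let $\hat V$ minimize $\ell(\hat\theta(X),\theta(p_v))$ over $v$, with ties broken in a fixed order. By~\eqref{eq:cube} and the triangle inequality,
\[
2\tau\,\ham(\hat V,V)\le\ell(\theta(p_{\hat V}),\theta(p_V))\le2\,\ell(\hat\theta(X),\theta(p_V)).
\]
Taking expectations and conditioning on $V_i$ gives
\[
r(\hat\theta)\ge\tau\sum_{i=1}^k\Pr(\hat V_i\ne V_i)
=\frac\tau2\sum_{i=1}^k\Big(\Pr\nolimits_{X\sim p_{+i}}(\hat V_i\ne1)+\Pr\nolimits_{X\sim p_{-i}}(\hat V_i\ne-1)\Big).
\]
Each $\hat V_i$ is a function of $\hat\theta(X)$ and is therefore $(\eps,\delta)$-DP, which proves the first claim. Under the coupling hypothesis, each summand is at least $e^{-\eps D}-\delta D$ by~\eqref{eq:binary}, which proves the second.
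\end{proof}

\end{document}
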